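# Directional halving: Locally adaptive sampling under a one-sided curvature bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Locally adaptive samplers such as autoMALA double or halve one scalar step size until a proposal suits the target. We show that this is not enough for Neal's funnel: for any fixed values of its tuning parameters, the mixing time of autoMALA grows exponentially with the spread of the log-scale. We then study *directional halving*, which halves the proposal variance only along the gradient at each rejected point. It is exactly reversible and needs no reversibility check. For every log-concave target on $\mathbb R^d$, smooth or not, it mixes from a warm start in $\tilde O(d^2)$ iterations of $\tilde O(d)$ first-order queries each. It requires an upper bound on the covariance, whose looseness enters only polylogarithmically. The analysis extends to targets with a one-sided curvature bound, under tail and scale conditions and a Poincaré inequality for the marginal in the nonconvex directions. This covers centred hierarchical models with conditionally Gaussian coefficients, a log-concave likelihood and a log-concave prior on the log-scales, such as horseshoe logistic regression. Under growth conditions, a round-based version samples these models in time polynomial in the model size, the inverse accuracy and the Poincaré constant of the marginal posterior of the log-scales, even after an unknown affine change of coordinates.

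## 1 INTRODUCTION

The width of a hierarchical posterior can change by many orders of magnitude across the state space. Biron-Lattes et al. (2024) designed autoMALA for such targets. Their argument for selecting the step size, as opposed to the trajectory length, is that $n$ doublings of the former cost $n$ gradient evaluations while $n$ doublings of the latter cost $2^n$. This suggests a sampler whose *total* cost is polynomial in the logarithm of the range of scales.

A scalar search finds a stable step cheaply, but the step it finds is set by the narrowest direction. In the neck of a funnel, every other direction is then nearly frozen. We therefore apply the halving to one direction at a time, and let the gradient choose the direction. We prove three results.

1. **Log-concave targets.** Given any upper bound on the covariance, directional halving mixes from a warm start in $\tilde O(d^2)$ iterations (Corollary 4.1). Here $\tilde O$ hides powers of the logarithms of the dimension, the warmness, the inverse accuracy and the looseness of that bound. No smoothness, barrier function or rounding is needed.
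2. **Varying geometry.** Beyond log-concavity, we need a bound on negative curvature, a Poincaré inequality for the marginal in the directions where it occurs, and tail bounds. Positive curvature enters only through the logarithm of the smallest length scale (Theorem 3.4). The nonconvex directions need not be known (Theorem 3.5). For the hierarchical models of Section 4.2, the cost is polynomial whenever the marginal posterior of the log-scales has a polynomial Poincaré constant (Corollary 4.2).
3. **Limits of step size selection.** On Neal's funnel, every invariant rule that selects one leapfrog step from a dyadic grid, with the preconditioning used by autoMALA, needs exponentially many iterations (Theorem 4.3). Directional halving needs polynomially many.

The paper is theoretical, and the proofs are in the supplement.

**Related work.** AutoStep (Liu et al., 2025) and GIST (Bou-Rabee et al., 2024) develop general invariant forms of local tuning. Grazzi et al. (2026) and Qin (2026) obtain spectral gaps for randomized step sizes, with linear dependence on the condition number in the latter. Position-dependent metrics (Girolami and Calderhead, 2011; Kailas et al., 2026) address funnels using Hessians, Fisher information or a prescribed hierarchical form.

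Our kernel belongs to the *crumb* framework of Neal (2003, §5.2). The idea of shaping Gaussian crumbs by gradients at rejected points is due to Thompson and Neal (2010), who studied two such samplers empirically. Our variant uses purely rank-one crumbs and works on the epigraph of the potential, a lifting also used by Kook and Vempala (2025). The contribution here is the quantitative theory.

For convex bodies, hit-and-run depends polynomially on the aspect ratio (Lovász and Vempala, 2006), so it is preceded by a global rounding step. John's walk has no such dependence and mixes from a warm start in $\tilde O(d^7)$ steps, given access to John ellipsoids (Gustafson and Narayanan, 2018). Dikin walks have recently reached $\tilde O(d^2)$ for explicitly given polytopes (Chen and Kook, 2026; Lu, 2026). We obtain this exponent for all log-concave targets from a first-order oracle, with a polylogarithmic dependence on the aspect ratio. We do not claim to improve the end-to-end cost of rounding followed by sampling.

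Our proof uses the decomposition behind the proximal sampler (Lee et al., 2021; Chen et al., 2022). If the nonconvex directions are known, one could nest an approximate log-concave sampler inside that algorithm. Here the decomposition appears only in the analysis. The determinant arguments come from the ellipsoid method (Grötschel et al., 1988), and the round-based scheme is related to adaptive Metropolis (Haario et al., 2001).

## 2 BACKGROUND

Let $\pi\propto e^{-V}$ be a probability distribution on $\mathbb R^d$, where $V$ may take the value $+\infty$. Write $|u|_S^2=u^\top Su$. A law $\nu$ is *$M$-warm* if $\nu\le M\pi$. The letter $c$ denotes a positive universal constant that may change between occurrences.

If $X\sim\pi$ and $s\sim\mathrm{Exp}(1)$ are independent, then $(X,V(X)+s)$ has density proportional to $e^{-h}$ on the epigraph
$$\mathcal K=\{(x,h):h\ge V(x)\}.$$
We call $h-V(x)$ the *slack* of $(x,h)$, and set $\mathbf e=(0,\dots,0,1)\in\mathbb R^{d+1}$.

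A *query* at $q=(z,h)$ returns $V(z)$ and, if $q\notin\mathcal K$, a nonzero vector $\mathsf g(q)$ depending measurably on $q$. For differentiable $V$, this vector is $(\nabla V(z),-1)$. Assumption 3.1 covers nonsmooth potentials.

For interior points $p,p'$ of a convex body $K$, let $a,p,p',b$ lie in this order on a chord with endpoints $a,b$. The cross-ratio distance is
$$d_K(p,p')=\frac{|p-p'|\,|a-b|}{|a-p|\,|p'-b|}.$$
It dominates both $|p-p'|/|a-p|$ and $|p-p'|/|p'-b|$, so
$$d_K(p,p')<r\quad\Longrightarrow\quad p\pm(p'-p)/r\in K.\tag{1}$$

We use four published facts. In the first three, $\mu$ is a log-concave probability measure.

- **(F1)** If $\mu$ is supported on $K=S_1\sqcup S_2\sqcup S_3$, then $\mu(S_3)\ge d_K(S_1,S_2)\,\mu(S_1)\mu(S_2)$ (Lovász and Vempala, 2007, Thm. 2.5).
- **(F2)** If $B$ is an ellipsoid and $3B$ is its dilation about its centre, then $1-\mu(3B)\le(1-\mu(B))^2$ (Lovász and Simonovits, 1993; Guédon, 1999).
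- **(F3)** If $X\sim\mu$, then $\mathbb P(|X|>t\sqrt{\mathbb E|X|^2})\le e^{1-t}$. If $\mu$ is isotropic, its density on $\{|x|\le1/9\}$ is at least $e^{-cd}$ times its maximum (Lovász and Vempala, 2007, §5).
- **(F4)** $\mathbb P(\chi^2_k>2k+3t)\le e^{-t}$ (Laurent and Massart, 2000).

## 3 DIRECTIONAL HALVING

The sampler maintains a Gaussian approximation to its own position, built from noisy measurements of that position. One transition has three parts.

1. **State augmentation:** Lift $x$ to a point $p\in\mathcal K$ and take a coarse Gaussian measurement of $p$.
2. **Proposal:** Draw $q$ from the current Gaussian and accept it if $q\in\mathcal K$.
3. **Halving:** Otherwise, measure $p$ along $\mathsf g(q)$, with noise chosen to halve the variance in that direction. Return to Step 2.

> **Algorithm 1** $\mathrm{DH}(x,C,T)$
>
> **Require:** state $x$, positive definite matrix $C$, query limit $T$.
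> 1. $p\leftarrow(x,V(x)+s)$, where $s\sim\mathrm{Exp}(1)$.
> 2. $\Sigma\leftarrow\mathrm{diag}(C,1)$ and $m\sim\mathcal N(p-\mathbf e,\Sigma)$.
> 3. Repeat $T$ times:
>    - Draw $q=(z,h)\sim\mathcal N(m,\Sigma)$. If $h\ge V(z)$, **return** $z$.
>    - Set $a\leftarrow\mathsf g(q)/|\mathsf g(q)|_\Sigma$ and draw $o\sim\mathcal N(\langle a,p\rangle,1)$.
>    - Set $m\leftarrow m+\frac12(o-\langle a,m\rangle)\Sigma a$, then $\Sigma\leftarrow\Sigma-\frac12\Sigma aa^\top\Sigma$.
> 4. **Return** $x$.

Each halving costs one query and $O(d^2)$ arithmetic operations.

The search sees $p$ only through the measurements. Given the record of the search, the starting point and the accepted point have the same law, so no reversibility check is needed.

The halving is also selective. If $\mathcal K$ is convex and contains $p\pm w$, the hyperplane through a rejected point cannot cut that segment. The precision along $w$ therefore grows at most additively, while the determinant of the precision doubles at every rejection. Narrow directions shrink exponentially fast, and wide directions lose only a polynomial factor.

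### 3.1 Round-based tuning

For a log-concave target, $C$ only needs to be large enough. For other targets it should also be small in the nonconvex directions. Algorithm 2 learns such a matrix. Its exponents are chosen to keep the proof short.

> **Algorithm 2** Round-based directional halving
>
> **Require:** point $x_0$, initial law $\nu$, integer budget $n$.
> 1. $S\leftarrow e^{-2n}I$.
> 2. For $r=1,\dots,n^{18}$:
>    - Draw $k$ uniformly from $\{0,\dots,n^{18}-1\}$.
>    - From a fresh draw of $\nu$, run $k$ iterations of $\mathrm{DH}(\cdot,S/n^9,200dn)$, ending at $X_r$.
>    - If $|X_r-x_0|_{S^{-1}}>1$, set $S\leftarrow S+(X_r-x_0)(X_r-x_0)^\top$.
> 3. **Return** $X_r$ for a uniformly chosen round $r$.

### 3.2 Theoretical results

**Assumption 3.1 (One-sided curvature).** We have $V=V_0+V_1$, where $V_0$ is convex and lower semicontinuous and $V_1\in C^2(\mathbb R^d)$. There are a closed convex set $\mathcal Z$ and a matrix $Q\succeq0$ such that
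$$V(x)\ge1,\qquad\nabla^2V_1(x)\succeq-V(x)\,Q\qquad\text{for }x\in\mathcal Z\cap\operatorname{dom}V.$$
If $z$ is interior to $\operatorname{dom}V$, then $\mathsf g(z,h)=(g,-1)$ with $g\in\partial V_0(z)+\nabla V_1(z)$. Otherwise $\mathsf g(z,h)=(g,0)$, where $\langle g,x-z\rangle\le0$ for all $x\in\operatorname{dom}V$.

Adding a constant to $V$ does not change the algorithms, so the condition $V\ge1$ only fixes a normalization for the analysis.

**Assumption 3.2 (Marginal Poincaré inequality).** For $X\sim\pi$ and every smooth Lipschitz $\phi$,
$$\operatorname{Var}\phi(Q^{1/2}X)\le A\,\mathbb E|\nabla\phi(Q^{1/2}X)|^2.$$

Every log-concave target satisfies both assumptions with $\mathcal Z=\mathbb R^d$, $Q=0$ and $A=0$.

Let $P$ be the kernel of Algorithm 1, and let
$$\mathcal E(f)=\tfrac12\iint(f(x')-f(x))^2\,P(x,\mathrm dx')\,\pi(\mathrm dx).$$
The first theorem needs neither assumption.

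**Theorem 3.3 (Invariance).** *Let $X\sim\pi$ and $X'\sim P(X,\cdot)$. There is a random variable $Z$ given which $X$ and $X'$ are independent and identically distributed. In particular, $P$ is $\pi$-reversible and $\mathcal E(f)=\mathbb E\operatorname{Var}(f(X)\mid Z)$.*

Fix a level $H$ and a logarithmic range $L$. Call $x$ *regular* if

- $V(x)\le H$;
- $V(x+u)\le V(x)+1$ whenever $|u|_{C^{-1}}\le e^{-L}$;
- $x+u\in\mathcal Z$ whenever $|u|_Q\le1$.

The second condition is the only place where positive curvature enters.

**Theorem 3.4 (Mixing).** *Suppose Assumptions 3.1 and 3.2 hold. Let $L\ge\log(3d)$, $T=\lceil100dL\rceil$ and $H\ge T$, and suppose that*
$$2000\,HT\,Q\preceq C^{-1}.\tag{2}$$
*For any $x_0\in\mathbb R^d$ and $D>0$, set*
$$B=\{x:|x-x_0|_{C^{-1}}\le D\},\qquad\delta=\pi(x\text{ is not regular})+e^{-L},$$
$$\Theta=cL^2(D+H)^2(1+HA).$$
*Then every bounded measurable $f$ satisfies*
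$$\operatorname{Var}_\pi f\le\Theta\Big(\mathcal E(f)+\int_{B^c}f^2\,\mathrm d\pi+\delta\|f\|_\infty^2\Big).\tag{3}$$
*Consequently, for every $M$-warm $\nu$,*
$$\chi^2(\nu P^N\,\|\,\pi)\le Me^{-N/\Theta}+\Theta M^2\big(\pi(B^c)+\delta\big).\tag{4}$$

**Theorem 3.5 (Unknown nonconvex directions).** *Suppose Assumptions 3.1 and 3.2 hold and $\nu$ is $M$-warm. Let $n\ge\max\{c,d,A,\log M\}$ and $Q\preceq e^nI$. Suppose there is a set $\Omega$ with $\pi(\Omega^c)\le n^{-20}/M$ such that every $x\in\Omega$ satisfies*
$$V(x)\le n,\qquad|x-x_0|_Q\le n,\qquad|x-x_0|\le e^n,$$
$$\sup_{|u|\le e^{-n}}V(x+u)\le V(x)+1,\qquad\{x+u:|u|_Q\le1\}\subset\mathcal Z.$$
*Then Algorithm 2 makes $O(n^{38})$ queries, and the law of its output is within total variation distance $c/n$ of $\pi$.*

Algorithm 2 is not given $Q$.

## 4 APPLICATIONS

Throughout this section, $\varepsilon\in(0,1/2)$.

### 4.1 Dimensional scaling

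**Corollary 4.1 (Log-concave targets).** *Let $V$ be convex and lower semicontinuous, with the oracle of Assumption 3.1. Suppose $\operatorname{Cov}\pi\preceq C\preceq\kappa\operatorname{Cov}\pi$. Take $L=c\log(2d\kappa M/\varepsilon)$ and $T=\lceil100dL\rceil$. From any $M$-warm start, Algorithm 1 is within total variation distance $\varepsilon$ of $\pi$ after $O(d^2L^5)$ iterations.*

This includes the uniform distribution on any convex body given by a separation oracle. One may take $C=\lambda I$ for any upper bound $\lambda$ on the largest variance.

### 4.2 Varying local geometry

Consider coefficients $\theta\in\mathbb R^{d-k}$ and log-scales $v\in\mathbb R^k$, with prior and likelihood
$$v\sim e^{-U(v)}\mathrm dv,\qquad\theta_j\mid v\overset{\text{ind}}\sim\mathcal N\big(0,e^{2\langle b_j,v\rangle}\big),\qquad\text{likelihood }e^{-\ell(\theta)}.\tag{5}$$
We say that this model has *size at most $n$*, where $n\ge2$, if the following hold.

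- The functions $\ell\ge0$ and $U\ge-n$ are finite and convex.
- Their subgradients have norms at most $e^n(1+|\theta|)$ and $e^{n(1+|v|)}$, respectively.
- The numbers $d$, $|b_j|$, $\ell(0)$, $U(0)$ and the prior root mean square of $|v|$ are at most $n$.

Horseshoe logistic regression is of this form. It has $\langle b_j,v\rangle=v_0+v_j$ and $U=\sum_i\log\cosh v_i+\text{const}$. Its size is linear in the dimension, the number of observations and the logarithm of the largest covariate. No condition is placed on the rank or conditioning of the design.

**Corollary 4.2 (Hierarchical models).** *Let $\pi$ be the posterior of a model (5) of size at most $n$. Suppose the marginal posterior of $v$ has Poincaré constant at most $n$. For suitable parameters depending only on $n$, $d$ and $\varepsilon$, the following hold.*

*(a) Algorithm 1, with $C$ a multiple of the identity on each of the two blocks, reaches total variation distance $\varepsilon$ in $\mathrm{poly}(n,\log(1/\varepsilon))$ queries.*

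*(b) Suppose the target is presented in coordinates $x=x_0+F(\theta,v)$, where $F$ is an unknown invertible linear map with $\|F\|,\|F^{-1}\|\le e^n$. Then Algorithm 2 reaches total variation distance $\varepsilon$ in $\mathrm{poly}(n,1/\varepsilon)$ queries.*

*In both cases the initial law is uniform on a ball of radius $e^{-\mathrm{poly}(n)}$, centred at $0$ in (a) and at $x_0$ in (b).*

The Poincaré hypothesis concerns the collapsed posterior, which the sampler never evaluates. It is a real restriction, because sparse regression posteriors can have well-separated modes.

### 4.3 Comparison to step size selection

Neal's funnel is model (5) with $k=1$, $\ell=0$, $b_j=1$ and $v\sim\mathcal N(0,\sigma^2)$. The marginal Poincaré constant is $\sigma^2$. Corollary 4.2 therefore applies with $n=O(d+\sigma^2)$ and no further hypothesis.

Consider a kernel that draws a positive diagonal matrix $R$ and $\xi\sim\mathcal N(0,I)$, independently of each other and of the state $x$. It then stays at $x$ or moves to one of the points
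$$x+2^jR\xi-\tfrac12\,4^jR^2\nabla V(x),\qquad j\in\mathbb Z,\tag{6}$$
according to an arbitrary rule. Let $R_v$ and $R_1$ be the diagonal entries of $R$ for $v$ and $\theta_1$.

**Theorem 4.3 (Step size selection is exponentially slow).** *Let $\pi$ be the funnel with $\sigma\ge2$, and consider a $\pi$-invariant kernel of the form (6). Suppose that either $R_1\ge R_v/\sigma$ almost surely, or $R_1\le\sigma R_v$ almost surely. Then there is an $O(1)$-warm start from which reaching total variation distance $1/4$ takes at least*
$$\frac{e^{\sigma/2}}{c\,(d+\sigma^2)^3}$$
*iterations.*

Every fixed diagonal preconditioner satisfies one of the two alternatives. So does autoMALA's random interpolation between a diagonal matrix and the identity, because it preserves the order of the diagonal entries. The factors of $\sigma$ accommodate the coordinate $x_1=3v/\sigma$ used by Biron-Lattes et al., whose scale parameter is $\beta=3/(2\sigma)$. The theorem thus covers the adjusted autoMALA kernel for all fixed values of its tuning parameters. It does not cover trajectories of several steps or arbitrary mixtures of preconditioners.

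## 5 CONCLUSION

Halving along gradients makes the total cost of local adaptation polylogarithmic in the range of scales, under a one-sided curvature bound, a marginal Poincaré inequality and tail conditions. Halving autoMALA's scalar step does not achieve this even on Neal's funnel.

The results have three main limitations. Each query is accompanied by $O(d^2)$ arithmetic, whereas a leapfrog step needs $O(d)$. The round-based guarantee has a very large exponent and depends polynomially on $1/\varepsilon$. Finally, thin *curved* ridges such as the banana distribution have large negative curvature, so our bounds for them are polynomial in the inverse width.

# Supplementary Materials

## A PROOFS

Index the variables in the loop of Algorithm 1 by $t=0,1,\dots$, and put $\Lambda_t=\Sigma_t^{-1}$. Since $|a_t|_{\Sigma_t}=1$,
$$\Lambda_{t+1}=\Lambda_t+a_ta_t^\top,\qquad\det\Lambda_{t+1}=2\det\Lambda_t.\tag{7}$$

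### Proof of Theorem 3.3

Completing squares gives
$$e^{-\langle p,\mathbf e\rangle}\,\mathcal N(m_0\mid p-\mathbf e,\Sigma_0)=e^{-\langle m_0,\mathbf e\rangle-1/2}\,\mathcal N(p\mid m_0,\Sigma_0),$$
$$\mathcal N(p\mid m_t,\Sigma_t)\,\mathcal N(o_t\mid\langle a_t,p\rangle,1)=\mathcal N(o_t\mid\langle a_t,m_t\rangle,2)\,\mathcal N(p\mid m_{t+1},\Sigma_{t+1}).$$
Let $\omega_t=(m_0,q_0,o_0,\dots,q_{t-1},o_{t-1})$, which determines $m_t$ and $\Sigma_t$. By induction, on the event that $q_t$ is the accepted proposal, the joint density of $(p,\omega_t,q_t)$ is a function of $\omega_t$ times
$$\mathbb 1_{\mathcal K}(p)\,\mathcal N(p\mid m_t,\Sigma_t)\cdot\mathbb 1_{\mathcal K}(q_t)\,\mathcal N(q_t\mid m_t,\Sigma_t).$$
Set $Z=(t,\omega_t)$ on this event, and $Z=X$ if no proposal is accepted. In both cases $X$ and $X'$ are i.i.d. given $Z$. ∎

### Proof of Theorem 3.4

We split $\pi$ into log-concave pieces and apply (F1) on each. The argument uses Lemmas A.1–A.4, which follow this proof.

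Call $w=(u,\eta)\in\mathbb R^{d+1}$ *admissible at $x$* if
$$V(x\pm u)\le V(x)\pm\eta+2\quad\text{for both signs},\qquad|u|_Q^2\le\frac1{20H}.\tag{8}$$
Put $f_B=f\mathbb 1_B$ and $\Gamma(x)=\int(f_B(x')-f_B(x))^2P(x,\mathrm dx')$, so that $\int\Gamma\,\mathrm d\pi=2\mathcal E(f_B)$.

**Conditioning on the nonconvex directions.** Let $X\sim\pi$ and $Y=\sqrt{6H}\,Q^{1/2}X+\zeta$, where $\zeta$ is an independent standard Gaussian vector. For a bounded function $\psi(Y)$, Gaussian differentiation, Assumption 3.2 and Bessel's inequality give
$$\operatorname{Var}\mathbb E[\psi\mid X]\le6HA\,\mathbb E\big|\mathbb E[\psi\zeta\mid X]\big|^2\le6HA\,\mathbb E\operatorname{Var}(\psi\mid X).$$
Hence $\operatorname{Var}\mathbb E[\psi\mid X]\le\frac{6HA}{1+6HA}\operatorname{Var}\psi$.

Take $\psi=\mathbb E[f_B\mid Y]$, for which $\operatorname{Var}\psi=\operatorname{Cov}(f_B,\mathbb E[\psi\mid X])$. Cauchy–Schwarz gives $\operatorname{Var}\psi\le\frac{6HA}{1+6HA}\operatorname{Var}f_B$, that is,
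$$\operatorname{Var}_\pi f_B\le(1+6HA)\,\mathbb E\operatorname{Var}(f_B\mid Y).\tag{9}$$

**Reduction to a convex body.** Define
$$U_y(x)=\tfrac12\big|y-\sqrt{6H}\,Q^{1/2}x\big|^2,\qquad W_y=V+U_y,$$
$$K_y=\{(x,h):x\in\mathcal Z,\ W_y(x)\le h\le3H\}.$$
By Lemma A.3, $K_y$ is convex. Let $s\sim\mathrm{Exp}(1)$ be independent of $(X,Y)$. Given $Y=y$, the point $(X,W_y(X)+s)$ has density proportional to $e^{-h}$ on the epigraph of $W_y$.

This point lies in $K_Y$ if $X$ is regular, $|\zeta|^2\le2H$ and $s\le H$. By (F4), these conditions hold with probability at least $1-2\delta$. Let $\lambda_y$ be the conditional probability of $K_y$. When $\lambda_y>0$, let $\mu_y$ be the conditional law on $K_y$, which is log-concave. Then
$$\mathbb E\operatorname{Var}(f_B\mid Y)\le\mathbb E\big[\lambda_Y\operatorname{Var}_{\mu_Y}f_B\big]+8\delta\|f\|_\infty^2.\tag{10}$$

The set $K'_y=K_y\cap(3B\times\mathbb R)$ is compact and convex. If it has no interior, then $f_B=0$ $\mu_y$-almost everywhere and there is nothing to bound. Otherwise, let $b$ be the mean of $f_B$ under $\mu_y$ conditioned on $K'_y$, and put
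$$J_y=\int_{K'_y}(f_B-b)^2\,\mathrm d\mu_y,\qquad\alpha=\mu_y(B\times\mathbb R).$$
Apply (F2) to the $x$-marginal of $\mu_y$. The set $3B\setminus B$, on which $f_B=0$, has mass at least $\alpha(1-\alpha)$. Thus $J_y\ge b^2\alpha(1-\alpha)$.

If $\alpha\ge1/2$, then $\operatorname{Var}_{\mu_y}f_B\le J_y+b^2(1-\alpha)\le3J_y$. If $\alpha<1/2$, then $\int f_B^2\,\mathrm d\mu_y\le2J_y+2b^2\alpha\le6J_y$. In either case,
$$\operatorname{Var}_{\mu_y}f_B\le6J_y.\tag{11}$$

**Nearby points have overlapping transitions.** Put
$$r=\frac1{20(D+H)},\qquad r_0=\frac r{20L}.$$
Let $p=(x,h)$ and $p'=(x',h')$ be interior points of $K'_y$ with $d_{K'_y}(p,p')<r_0$. Suppose first that $x$ is regular and $h-W_y(x)\le L$.

Write $p'-p=r(u,\eta_0)$. By (1), $p\pm20L(u,\eta_0)\in K'_y$. Therefore $|u|_{C^{-1}}\le3D$, and convexity of $W_y$ gives
$$W_y(x\pm u)\le W_y(x)\pm\eta_0+\tfrac1{20}.\tag{12}$$
Adding these two inequalities and using Lemma A.3 gives $3H|u|_Q^2\le1/10$.

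The convex function $t\mapsto W_y(x+tu)-W_y(x)-t\eta_0$ vanishes at $0$. By (12), its absolute value is at most $1/20$ on $[-1,1]$. Set $\eta=\eta_0-\langle\nabla U_y(x),u\rangle$. The second-order term of $U_y(x+tu)$ is $3Ht^2|u|_Q^2$, so
$$|V(x+tu)-V(x)-t\eta|\le\tfrac3{20}\qquad(|t|\le1).$$
Thus $(u,\eta)$ is admissible at $x$, and Lemma A.2 applies to $x'=x+ru$.

The triangle inequality in $L^2$ of the common part of $P(x,\cdot)$ and $P(x',\cdot)$ now gives
$$|f_B(x)-f_B(x')|\le G(p)+G(p'),$$
where
$$G(x,h)=\sqrt{2e^5\,\Gamma(x)}+2\|f\|_\infty\,\mathbb 1\{x\text{ is not regular, or }h-W_y(x)>L\}.$$
If $x$ is not regular or $h-W_y(x)>L$, the same inequality holds because of the indicator term.

**The variance bound.** Lemma A.4 gives $J_y\le440r_0^{-2}\int G^2\,\mathrm d\mu_y$. Moreover,
$$\mathbb E\Big[\lambda_Y\int G^2\,\mathrm d\mu_Y\Big]\le\mathbb E\,G(X,W_Y(X)+s)^2\le c\big(\mathcal E(f_B)+\delta\|f\|_\infty^2\big).$$
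Combining this with (9)–(11),
$$\operatorname{Var}_\pi f_B\le cL^2(D+H)^2(1+HA)\big(\mathcal E(f_B)+\delta\|f\|_\infty^2\big).$$
Theorem 3.3 gives $\mathcal E\le\operatorname{Var}_\pi$, so
$$\operatorname{Var}_\pi f\le2\operatorname{Var}_\pi f_B+2\int_{B^c}f^2\,\mathrm d\pi,\qquad\mathcal E(f_B)\le2\mathcal E(f)+2\int_{B^c}f^2\,\mathrm d\pi.$$
This proves (3).

**The mixing bound.** Let $f_k=\mathrm d(\nu P^k)/\mathrm d\pi$. Then $0\le f_k\le M$ and $f_{k+1}=Pf_k$. By Theorem 3.3 and Jensen's inequality,
$$\operatorname{Var}f_{k+1}\le\operatorname{Var}\mathbb E[f_k(X)\mid Z]=\operatorname{Var}f_k-\mathcal E(f_k).$$
By (3), the right side is at most $(1-1/\Theta)\operatorname{Var}f_k+M^2(\pi(B^c)+\delta)$. Iterating from $\operatorname{Var}f_0\le M$ proves (4). ∎

The first three lemmas are stated under the hypotheses of Theorem 3.4.

**Lemma A.1 (Cuts are safe).** *Let $x,z\in\mathcal Z$, with $V(x)<\infty$. Let $q=(z,h_z)\notin\mathcal K$, and let $p=(x,h)$ have slack at least $1$. If $|x-z|_Q^2\,(V(x)+|h_z|)\le1$, then $\langle\mathsf g(q),p-q\rangle\le0$.*

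*Proof.* The claim is immediate unless $z$ is interior to $\operatorname{dom}V$. In that case write $\mathsf g(q)=(g,-1)$, $\rho=|x-z|_Q\le1$ and $\phi(t)=V(z+t(x-z))$.

The function $\phi$ is the sum of a continuous convex function and a $C^2$ function on $[0,1]$. It satisfies $\phi'(0+)\ge\langle g,x-z\rangle$, and $\phi''+\rho^2\phi\ge0$ as a measure. Integrating against $\sin(\rho(1-t))/\rho\ge0$ gives
$$V(x)\ge V(z)\cos\rho+\langle g,x-z\rangle\frac{\sin\rho}\rho,$$
with the limiting interpretation when $\rho=0$. We have $V(z)>h_z$, $\rho/\sin\rho\le1+\rho^2$ and $1-\rho^2\le\rho\cot\rho\le1$. Hence
$$\langle g,x-z\rangle\le V(x)-h_z+\rho^2\big(V(x)+|h_z|\big)\le h-h_z.\qquad∎$$

**Lemma A.2 (Overlap).** *Let $x$ be regular, and let $w=(u,\eta)$ be admissible at $x$ with $|u|_{C^{-1}}\le3D$. Put $r=1/(20(D+H))$ and $x'=x+ru$. Suppose $|V(x')-V(x)-r\eta|\le1$. Then $P(x,\cdot)\wedge P(x',\cdot)$ has mass at least $e^{-5}/2$.*

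*Proof.* Fix $s\in[3,4]$ and run the search from $p=(x,V(x)+s)$.

**Proposals remain near $p$.** Let $\Delta_t=m_t-p$ and $\zeta_t=o_t-\langle a_t,p\rangle$. The update rule and (7) give
$$|\Delta_{t+1}|^2_{\Lambda_{t+1}}=|\Delta_t|^2_{\Lambda_t}+\zeta_t^2-\tfrac12\big(\zeta_t-\langle a_t,\Delta_t\rangle\big)^2.$$
Drawing the standard Gaussians $\zeta_t$ in advance, we obtain $|\Delta_t|^2_{\Lambda_t}\le|\Delta_0|^2_{\Lambda_0}+\sum_{i<T}\zeta_i^2$. The right side has mean $d+2+T\le2T$, so it exceeds $40T$ with probability at most $1/20$.

By (F4), all proposals satisfy $|q_t-m_t|^2_{\Lambda_t}\le5T$, except with probability $Te^{-T}$. Hence, with probability at least $9/10$, every proposal made satisfies
$$|q_t-p|_{\Lambda_t}\le9\sqrt T.\tag{13}$$

**Admissible directions are protected.** Let $q_t=(z,h_z)$ be a rejected proposal satisfying (13), and let $\tilde w=(\tilde u,\tilde\eta)$ be any vector admissible at $x$. Since $\Lambda_t\succeq\Lambda_0$, condition (2) gives $|z-x|_Q^2\le1/(20H)$. Thus $z$ and $x\pm\tilde u$ lie in $\mathcal Z$, and $|x\pm\tilde u-z|_Q^2\le1/(5H)$.

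From (8) and $V\ge1$ on $\mathcal Z$, we get $|\tilde\eta|\le H+1$ and $V(x\pm\tilde u)\le2H+3$. Also $|h_z|\le H+4+9\sqrt T$. Since $H\ge T\ge100$, it follows that $V(x\pm\tilde u)+|h_z|\le5H$.

Both points $p\pm\tilde w$ have slack at least $1$. Lemma A.1 gives $\langle a_t,p\pm\tilde w-q_t\rangle\le0$, and so
$$|\langle a_t,\tilde w\rangle|\le\langle a_t,q_t-p\rangle\le|a_t|_{\Sigma_t}\,|q_t-p|_{\Lambda_t}\le9\sqrt T.\tag{14}$$

**The search succeeds.** Since $x$ is regular, every $\tilde w$ with $|\tilde w|_{\Lambda_0}\le e^{-L}$ is admissible. Suppose all $T$ proposals satisfy (13) and are rejected. Then (7) and (14) give $\Lambda_T\preceq82T^2e^{2L}\Lambda_0$. Taking determinants,
$$69dL\le T\log2\le(d+1)\log\big(82T^2e^{2L}\big)\le40dL,$$
where the last step uses $T\le101dL$ and $L\ge\log(3d)$. This is a contradiction. So, with probability at least $9/10$, a proposal is accepted without any violation of (13).

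**The search barely distinguishes $p$ from $p'=p+rw$.** Record the search up to the first proposal that is accepted or violates (13), or until the query limit is reached. For both starting points, evaluate (13) with the same reference point $p$.

Given the past record, the law of a proposal and the acceptance test do not depend on the starting point. Only $m_0$ and the measurements $o_t$ are shifted. By the chain rule and (14), the Kullback–Leibler divergence between the two laws of the record is at most
$$\frac{r^2}2\big(|w|^2_{\Lambda_0}+81T^2\big)\le\frac{r^2}2\big(9D^2+(H+1)^2+81H^2\big)\le\frac18.$$
By Pinsker's inequality, their total variation distance is at most $1/4$. The output laws from $p$ and $p'$ therefore share mass at least $9/10-1/4\ge1/2$.

The slack of $p'$ is $s$ plus a constant in $[-1,1]$, and the exponential density is at least $e^{-5}$ on $[2,5]$. Integrating over $s\in[3,4]$ completes the proof. ∎

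**Lemma A.3 (Convex pieces).** *The set $\{x\in\mathcal Z:W_y(x)\le3H\}$ is convex, and $W_y(x)-\frac{3H}2|x|_Q^2$ is convex on it.*

*Proof.* Take $x,x'$ in this set. Since $U_y\le3H$ at both points, $\rho=|x'-x|_Q\le2$. Let $\psi(t)=W_y(x+t(x'-x))-3H$, which is continuous on $[0,1]$ and nonpositive at the endpoints. Since $V\le W_y$, Assumption 3.1 gives
$$\psi''\ge\rho^2(6H-V)\ge\rho^2(3H-\psi)$$
as measures.

Suppose $\psi_*=\max\psi>0$. Then $\psi''\ge-4\psi_*$, so $\psi(t)\le2\psi_*t(1-t)\le\psi_*/2$, a contradiction. Hence $\psi\le0$, and then $\psi''\ge3H\rho^2$. ∎

**Lemma A.4 (From pairs to variance).** *Let $\mu$ have a log-concave density on a convex body $K$, and let $0<r\le1$. Let $f$ be bounded and $G\ge0$, both measurable. Suppose $|f(p)-f(p')|\le G(p)+G(p')$ for all interior points with $d_K(p,p')<r$. Then $\operatorname{Var}_\mu f\le440r^{-2}\int G^2\,\mathrm d\mu$.*

*Proof.* We adapt Cheeger's argument. Shift $f$ to have median zero, and ignore the null boundary of $K$. For $t>0$, set
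$$S_1=\{f-G>t\},\qquad S_2=\{f+G<t\},\qquad S_3=\{|f-t|\le G\}.$$
Then $d_K(S_1,S_2)\ge r$ and $\mu(S_2)\ge\frac12-\mu(S_3)$. By (F1), $\mu(S_1)\le4\mu(S_3)/r$. Hence $\mu(f>t)\le5\mu(|f-t|\le G)/r$.

The same bound holds for $\mu(f<t)$ when $t<0$. Integrating against $2|t|\,\mathrm dt$,
$$\int f^2\,\mathrm d\mu\le\frac{20}r\int G\,(|f|+G)\,\mathrm d\mu\le\frac12\int f^2\,\mathrm d\mu+\frac{220}{r^2}\int G^2\,\mathrm d\mu.\qquad∎$$

### Proof of Theorem 3.5

Let $\mathcal G_r$ be the event that $X_1,\dots,X_{r-1}\in\Omega$. Given the earlier rounds, each $X_r$ has an $M$-warm law. Thus $\mathbb P(\mathcal G_r^c)\le n^{-2}$.

**There are few updates.** Each update at least doubles $\det S$. After $j$ updates by points of $\Omega$, we have $S\preceq(1+j)e^{2n}I$. So $2^j\le((1+j)e^{4n})^d$, which forces $j\le10n^2$.

**Every round satisfies (3).** On $\mathcal G_r$, the matrix $S$ at the start of round $r$ satisfies $\|Q^{1/2}SQ^{1/2}\|\le1+10n^4$. Take
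$$C=S/n^9,\qquad L=2n,\qquad T=200dn,\qquad H=200n^2,\qquad D=n^{9/2}.$$
For $n\ge c$, condition (2) holds and $C\preceq e^{2n}I$, so every point of $\Omega$ is regular. Theorem 3.4 applies with $\Theta\le cn^{14}$ and $\delta M\le n^{-20}+e^{-n}$. Its ellipsoid is $B_r=\{|x-x_0|_{S^{-1}}\le1\}$.

**A round that rarely leaves $B_r$ has mixed.** Condition on the earlier rounds, and let $f_k=\mathrm d(\nu P^k)/\mathrm d\pi$. Write $\operatorname{Ent}f=\mathbb E[f\log f]-\mathbb Ef\log\mathbb Ef$. Theorem 3.3, Jensen's inequality and the standard bound $\operatorname{Ent}f\ge\operatorname{Var}\sqrt f$ give
$$\operatorname{Ent}f_k-\operatorname{Ent}f_{k+1}\ge\mathbb E\operatorname{Ent}(f_k\mid Z)\ge\mathcal E(\sqrt{f_k}).$$
Hence $\sum_k\mathcal E(\sqrt{f_k})\le\log M\le n$.

We also have $\|\nu P^k-\pi\|_{\mathrm{TV}}^2\le1-(\int\sqrt{f_k}\,\mathrm d\pi)^2=\operatorname{Var}_\pi\sqrt{f_k}$. Apply (3) to $\sqrt{f_k}$ and average over $k$. On $\mathcal G_r$, the conditional law $\bar\mu_r$ of $X_r$ satisfies
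$$\|\bar\mu_r-\pi\|^2_{\mathrm{TV}}\le cn^{14}\big(n^{-17}+\bar\mu_r(B_r^c)+n^{-20}+e^{-n}\big).$$
An update occurs exactly when $X_r\notin B_r$, so $\sum_r\mathbb E[\mathbb 1_{\mathcal G_r}\bar\mu_r(B_r^c)]\le10n^2+1$. The average of $\mathbb E\|\bar\mu_r-\pi\|_{\mathrm{TV}}^2$ over the $n^{18}$ rounds is therefore at most $cn^{-2}$.

Convexity of total variation and Cauchy–Schwarz give the claimed accuracy. The number of queries is at most $n^{36}(200n^2+1)$. ∎

### Proof of Corollary 4.1

Algorithm 1 commutes with affine changes of coordinates when $C$ is transformed accordingly. We may therefore take $\pi$ isotropic and $I\preceq C\preceq\kappa I$. Normalize $\min V=1$, and choose $Q=0$, $A=0$, $\mathcal Z=\mathbb R^d$, $x_0=0$ and $H=D=T$. Then $\Theta=O(d^2L^4)$, and (F3) gives $\pi(B^c)\le e^{-L}$.

**The level.** Contracting by a factor of two towards a minimizer of $V$ gives $\int e^{-(V-1)/2}\le2^d\int e^{-(V-1)}$. Hence $\pi(V>H)\le2^de^{-(H-1)/2}\le e^{-L}$.

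**The smallest scale.** By (F3), $V\le1+c_0d$ on $\{|x|\le1/9\}$ for a universal $c_0$. Put $\alpha=9\sqrt\kappa\,e^{-L}$ and $x^+=x/(1-\alpha)$. Our choice of $L$ ensures $c_0d\alpha\le1/2$ and $\alpha<1$. For $|u|\le\alpha/9$, write $x+u=(1-\alpha)x^++\alpha(u/\alpha)$ to obtain
$$V(x+u)\le V(x^+)+c_0d\alpha.\tag{15}$$
Taking $u=0$ shows that $e^{V(X)-V(X^+)}\le e^{c_0d\alpha}$. This random variable has mean $(1-\alpha)^d$. Markov's inequality, applied to the difference between the upper bound and the variable, gives
$$\pi\big(V(x^+)>V(x)+\tfrac12\big)\le cd\alpha.$$
Outside this event, (15) gives the second regularity condition.

Thus $\pi(B^c)+\delta\le cd\sqrt\kappa\,e^{-L}$. With $N=\lceil\Theta\log(M/\varepsilon^2)\rceil$ and the stated $L$, both terms in (4) are at most $\varepsilon^2$. Total variation is at most $\frac12\sqrt{\chi^2}$, which completes the proof. ∎

### Proof of Corollary 4.2

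The potential is
$$V=\ell(\theta)+U(v)+\sum_j\langle b_j,v\rangle+\sum_j\phi_j,\qquad\phi_j=\tfrac12\theta_j^2e^{-2\langle b_j,v\rangle}.$$

**Initialization.** The subgradient bounds give $V\le2n+1$ on a ball of radius $e^{-\mathrm{poly}(n)}$ about the origin. Since also $\ell\ge0$,
$$e^{-\mathrm{poly}(n)}\le\int e^{-V}\le e^{cn}.$$
In case (b), choose the initial ball small enough that its preimage lies in this ball. That preimage still has volume at least $e^{-\mathrm{poly}(n)}$. In both cases there is $n_0=\mathrm{poly}(n)$ such that $\nu\le e^{n_0}\pi$ and $\pi\le e^{n_0}e^{-\ell}\pi_{\mathrm{prior}}$.

**Tails.** Fix $t\ge1$, and put $t'=t+n_0+2$ and $\varrho=n(t'+1)$. Let $\Omega_t$ be the set on which
$$|v|\le\varrho,\qquad2\sum_j\phi_j\le2d+3t',\qquad\ell\le t',\qquad U\le t'+k\log(2\varrho).$$
Under the measure $e^{-\ell}\pi_{\mathrm{prior}}$, each of the first three conditions fails on a set of mass at most $e^{-t'}$. This follows from (F3), (F4) and the factor $e^{-\ell}$, respectively. The same bound holds for the fourth condition within $\{|v|\le\varrho\}$, which has volume at most $(2\varrho)^k$. Hence $\pi(\Omega_t^c)\le e^{-t}$.

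**Curvature.** Along a direction $(\dot\theta,\dot v)$, write $\beta_j=\langle b_j,\dot v\rangle$. The second derivative of $\phi_j$ is
$$e^{-2\langle b_j,v\rangle}\big((\dot\theta_j-2\theta_j\beta_j)^2-2\theta_j^2\beta_j^2\big)\ge-4n^2\phi_j|\dot v|^2.$$
Take $V_1=\sum_j\phi_j$, $\mathcal Z=\{|v|\le\varrho+1\}$, and $Q$ equal to $4n^2$ times the projection onto $v$. After adding $1+n+n^2(\varrho+1)$ to $V$, we have $V\ge1+V_1$ on $\mathcal Z$. Thus Assumption 3.1 holds, and Assumption 3.2 holds with $A=4n^3$.

There is $n_1=\mathrm{poly}(n,t)\ge n+t$ such that, at every point of $\Omega_t$, we have $V\le n_1$ and $|\theta|\le e^{n_1}$, and $V$ is $e^{n_1}$-Lipschitz within distance $1$. The unit $Q$-ball about each such point lies in $\mathcal Z$.

**Part (a).** Take $L=2n_1$, $H=T=\lceil100dL\rceil$, $x_0=0$ and
$$C=\mathrm{diag}\big(e^{2n_1}I,\ (8000n^2T^2)^{-1}I\big).$$
Condition (2) holds. Every point of $\Omega_t$ is regular and lies in $B$ for $D=1+90nT\varrho$. Hence $\Theta=\mathrm{poly}(n,t)$ and $\pi(B^c)+\delta\le3e^{-t}$. Choose $t=\mathrm{poly}(n,\log(1/\varepsilon))$ with $3\Theta e^{2n_0-t}\le\varepsilon^2$, and apply (4).

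**Part (b).** The change of coordinates replaces $Q$ by $F^{-\top}QF^{-1}$. It preserves both assumptions and all $Q$-distances, and changes Euclidean lengths by a factor of at most $e^n$. The hypotheses of Theorem 3.5 therefore hold on the image of $\Omega_t$ with a budget $n_2=\mathrm{poly}(n,t,1/\varepsilon)\ge c/\varepsilon$, provided that $e^{-t}\le n_2^{-20}e^{-n_0}$. Some $t=\mathrm{poly}(n,\log(1/\varepsilon))$ satisfies this inequality. ∎

### Proof of Theorem 4.3

Let $(X,X')$ be a stationary transition. Put $z=e^{-v}\theta$ and $b=10(d+\sigma^2)$, and note that $\partial_vV=v/\sigma^2+d-1-|z|^2$.

Call the transition *typical* if $|v|$, $|z_1|$ and $|\partial_vV|$ are at most $b$ at both $X$ and $X'$, and $|\xi_v|,|\xi_1|\le b$. By Gaussian tail bounds and (F4), it is typical except with probability $ce^{-\sigma}$.

For the candidate with index $j$ in (6), write $s_j=2^jR_v$ and $t_j=2^jR_1e^{-v}$. Its coordinates satisfy
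$$v^{(j)}=v+s_j\xi_v-\tfrac12s_j^2\,\partial_vV,\qquad e^{-v}\theta_1^{(j)}=\big(1-\tfrac12t_j^2\big)z_1+t_j\xi_1.$$
Given $(v,R)$, the last variable is centred Gaussian with variance $1+t_j^4/4\ge t_j^2$. Set $\eta=e^{-\sigma/2}$.

**The neck, when $R_1\ge R_v/\sigma$.** Let $S=\{v<-\sigma\}$, and consider a typical transition into $S$. The event $v\in[-\sigma,-\sigma+\eta]$ has probability at most $\eta$. Outside this event, $v$ must change by at least $\eta$. This forces $s_j\ge\eta/(2b)$, and hence
$$t_j\ge t_*:=\frac{e^{-v}\eta}{2b\sigma}.$$
Typicality at $X'$ also forces $|e^{-v}\theta_1^{(j)}|\le be^{-\sigma-v}$. Given $(v,R)$, a union bound over the dyadic values $t_j\ge t_*$ shows that this has probability at most
$$\frac{2be^{-\sigma-v}}{t_*}=4\sigma b^2\eta.$$

**The mouth, when $R_1\le\sigma R_v$.** Let $S=\{\theta_1>e^\sigma\}$, and consider a typical transition out of $S$. Then $e^v\ge e^\sigma/b$.

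Given $(X,R)$, the probability that $|v^{(j)}|\le b$ is at most $b/s_j$. The candidates with $s_j\ge1/\eta$ therefore contribute at most $2b\eta$ in total.

Every other candidate has $t_j\le\sigma b\eta$. We may assume $\sigma b\eta\le1$, since otherwise the bound below is trivial. Such a candidate changes $e^{-v}\theta_1$ by at most $2\sigma b^2\eta$. It can leave $S$ only if $z_1$ lies within this distance of $e^{\sigma-v}$, an event of probability at most $2\sigma b^2\eta$.

**The mixing time.** By invariance, the probabilities of entering and leaving $S$ are equal. In both cases, then,
$$\mathbb P(X\in S,\ X'\notin S)\le cb^3e^{-\sigma/2}.$$
Moreover, $\pi(S)$ lies between a positive universal constant and $1/2$. The law $\pi(\cdot\mid S)$ is therefore $O(1)$-warm, and the chain started from it leaves $S$ within $N$ iterations with probability at most $cNb^3e^{-\sigma/2}$. This probability must reach $1/4$ before the total variation distance to $\pi$ can fall to $1/4$. ∎
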